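# Sharp width and sample bounds for one-step feature learning of periodic functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a shallow sine network learns a periodic function of a one-dimensional projection when its first layer receives a single gradient update. Hwang, Kim and Yang [7] proved that width $\tilde O(\epsilon^{-4})$ and $\tilde O(d\epsilon^{-8})$ samples give risk $\epsilon$ for the target $\sin\langle u,x\rangle$ with $\|u\|\le2$. We show that the same algorithm needs only width $\tilde O(\epsilon^{-1/3})$ and $\tilde O(d/\epsilon)$ samples. This holds for every finite sum of sines with a non-zero linear component, at any fixed frequencies. We prove that both bounds are optimal, up to logarithmic factors, for widths independent of $d$. Wider networks overcome the rate $d/\epsilon$, because their second layer can cancel the sampling error of the first. For every fixed $p$ and all $\epsilon\le d^{-p}$, the unchanged algorithm succeeds with $\tilde O(d^p\epsilon^{-1/p})$ samples. If the second layer is fitted on fresh data, $\tilde O(d/\sqrt\epsilon+d^{1+\gamma})$ samples suffice for every $\gamma>0$.

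## 1. Introduction

Much recent theory explains the advantage of neural networks over kernel methods through feature learning. Fixed random features can fail to approximate even one neuron efficiently [19], whereas a single large gradient step already moves the first layer towards the directions on which the target depends [1, 5, 6].

This paper concerns the accuracy that such a step can deliver. Our starting point is the work of Hwang et al. [7] on periodic targets. They trained a sine network by Algorithm 1, and showed that some neuron lands close to the feature $u$ of the target $\sin\langle u,x\rangle$, in length as well as in direction. This gives risk $\epsilon$ with a width $\tilde O(\epsilon^{-4})$ that does not depend on the input dimension $d$, and with $\tilde O(d\epsilon^{-8})$ samples. They examined other periodic targets by experiments. For other activations, the best one-step risk bound that we know of is $O(d/N)$ for $N$ samples [1], which is the squared error of the direction found by the gradient.

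We ask what a dimension-free network really needs, and whether $d/N$ is the limit of one gradient step. Both questions require an analysis of many neurons together. We show that a signed combination of inaccurate neurons can imitate the true feature much better than any one of them does.

For the first question we obtain matching upper and lower bounds: width $\tilde\Theta(\epsilon^{-1/3})$ and $\tilde\Theta(d/\epsilon)$ samples. For the second we show that $d/N$ is the limit when the width is below a constant multiple of $d$, and that wider networks attain polynomially faster rates.

**Algorithm 1** (layerwise training [5, 7]). Let $\hat{\mathcal R}(A,W)=\frac1{2N}\sum_{i=1}^N(y_i-f(x_i;A,W))^2$.

1. Set $W^{(1)}=W^{(0)}-\eta_1\big(\nabla_W\hat{\mathcal R}(A^{(0)},W^{(0)})+\lambda_1W^{(0)}\big)$.
2. For $t=1,\dots,T$, set $A^{(t)}=A^{(t-1)}-\eta_2\big(\nabla_A\hat{\mathcal R}(A^{(t-1)},W^{(1)})+\lambda_2A^{(t-1)}\big)$.

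## 2. Setup

Let $d\ge2$. The inputs $x_i\sim\mathcal N(0,I_d)$ are independent and $y_i=f^*(x_i)$, where
$$f^*(x)=\varphi(\langle\bar u,x\rangle),\qquad \varphi(b)=\sum_{k=1}^K\alpha_k\sin(\omega_kb),\qquad \|\bar u\|=1,\quad 0<\omega_1<\dots<\omega_K .$$
With $G\sim\mathcal N(0,1)$, we assume
$$\mu:=\mathbb E[G\varphi(G)]=\sum_k\alpha_k\omega_ke^{-\omega_k^2/2}\ne0 .$$
If $h^*$ is a non-zero odd polynomial, then $h^*(\sin\langle u,x\rangle)$ has this form, and $\mu/\|u\|$ is a non-zero polynomial in $e^{-\|u\|^2/2}$. So only finitely many norms $\|u\|$ are excluded. No positive norm is excluded for the targets tested in [7], namely $\sin b$, $\sin^3b=(3\sin b-\sin3b)/4$, and multiples of $\mathrm{He}_5(\sin b)=(130\sin b+35\sin3b+\sin5b)/16$.

The network and its initialisation are those of [7]. The width $m$ is even and $f(x;A,W)=\sum_{j=1}^ma_j\sin\langle w_j,x\rangle$. For $j\le m/2$, the $a_j^{(0)}$ are independent uniform signs, and the $w_j^{(0)}$ are independent and spherically symmetric with $\|w_j^{(0)}\|^2$ exponential of rate $1/2$. The remaining neurons repeat these weights with the opposite signs $a_j^{(0)}$. The risk is
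$$\mathcal R(A,W)=\tfrac12\,\mathbb E_x\big[(f^*(x)-f(x;A,W))^2\big].$$

We always take $\lambda_1=1/\eta_1$. In the upper bounds, $\eta_1$ is any fixed number with $\eta_1\ge\omega_K/|\mu|$. For $\sin\langle u,x\rangle$ this is the condition $\eta_1\ge e^{\|u\|^2/2}$ of [7]. We say that the algorithm *reaches risk $\epsilon$* if, for $\lambda_2=\epsilon/8$ and any $0<\eta_2\le1/(m+1)$, we have $\mathcal R(A^{(T)},W^{(1)})\le\epsilon$ for all sufficiently large $T$.

Constants $C,c>0$ depend only on $\varphi$, $\eta_1$, and the fixed parameters $\gamma,p$ below. The notation $\tilde O$ hides logarithmic factors.

## 3. Theoretical Results

Let $\epsilon,\delta\in(0,1/4)$ and $\ell=\log(1/(\epsilon\delta))$. Probabilities are over the data and the initialisation.

**Theorem 1** *Fix $\gamma\in(0,1]$. There is $C$ such that, if*
$$m\ge\ell^C\min\big\{\epsilon^{-1/3},\ 1+(d\epsilon)^{-1/2}\big\},\qquad N\ge\ell^C\,d\,\big(\epsilon^{-1}+m^{1+\gamma}\big),$$
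*then Algorithm 1 reaches risk $\epsilon$ with probability at least $1-\delta$.*

So width $\tilde O(\epsilon^{-1/3})$ and $\tilde O(d/\epsilon)$ samples suffice in every dimension, and polylogarithmic width suffices when $d\ge1/\epsilon$. The requirement $N\gtrsim\delta^{-2}$ of [7] disappears. The term $dm^{1+\gamma}$ matters only for networks much wider than necessary. Its counterpart in the detailed statement of the earlier result [7, Theorem 12] is $dm^2/\epsilon^2$.

**Theorem 2** *There are $C,c>0$, depending only on $\varphi$, such that the following holds. If $d\ge Cm$ and $N\ge1$, then with probability at least $3/4$, simultaneously for all $\eta_1>0$ and all $A\in\mathbb R^m$,*
$$\mathcal R(A,W^{(1)})\ge c\left(\min\Big\{1,\frac dN\Big\}+\frac1{d\,m^2\log^2m}\right).$$

For small $\epsilon$, take $d=\lceil Cm\rceil$. This shows that a width which works in every dimension is at least $c\,\epsilon^{-1/3}/\log^{2/3}(1/\epsilon)$, however many samples are available. For every larger $d$, at least $cd/\epsilon$ samples are needed. Both bounds of Theorem 1 are therefore optimal up to logarithmic factors.

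The next two theorems show that the sample bound changes once the width exceeds the dimension.

**Theorem 3** *Fix an integer $p\ge2$ and $\gamma\in(0,1]$. There is $C$ such that, if $\epsilon\le d^{-p}$ and*
$$m\ge\ell^Cd^{\,p-3/2}\epsilon^{-1/(2p)},\qquad N\ge\ell^C\big(d^{\,p}\epsilon^{-1/p}+dm^{1+\gamma}\big),$$
*then Algorithm 1 reaches risk $\epsilon$ with probability at least $1-\delta$.*

With $\gamma=1/(2p)$ and the smallest permitted width, the sample size is $\tilde O(d^p\epsilon^{-1/p})$. The exponent of $1/\epsilon$ can thus be made arbitrarily small.

To keep the dependence on $d$ almost linear, we use the protocol of Ba et al. [1], in which the second layer is fitted on new data.

**Theorem 4** *Fix $\gamma\in(0,1/2)$, and run step 2 of Algorithm 1 on $N$ fresh samples. There is $C$ such that, if $N\ge C$ and*
$$(d+\sqrt N)(\log N)^C\le m\le N^{1-\gamma},$$
*then the algorithm reaches risk $(\log N)^C(d/N)^2$ with probability at least $1-1/N$.*

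Hence $\tilde O(d/\sqrt\epsilon+d^{1+\gamma})$ samples suffice for every fixed $\gamma>0$. For $d^{1+\gamma}\le N\le d^2$, Theorems 2 and 4 locate a transition in the width. The risk is at least $cd/N$ at width $d/C$, and it is $\tilde O((d/N)^2)$ at width $\tilde O(d)$. The improvement comes from the sampling noise itself. The updated neurons share an error of size $\sqrt{d/N}$, but each also has its own fluctuation. When these fluctuations span all directions orthogonal to $\bar u$, the second layer can use them to cancel the shared error.

The four theorems are proved in Appendices A to D.

## 4. Related Works and Future Works

The closest work is [7]. We use its observation that the population gradient has a closed form, and that its initialisation spreads the updated neurons over an interval of frequencies. The training scheme goes back to Damian et al. [5], who treated polynomial targets. Ba et al. [1] decomposed the first gradient into a rank-one part and a remainder, and obtained risk $O(d/N)$ for certain activations and targets in the proportional limit. We use the same kind of decomposition in Theorem 4, where the main new step is a *lower* bound on the remainder. Their activation, initialisation and asymptotic regime differ from ours. Later works describe which directions and components are learnt in one or two steps, and compute asymptotic risks [4, 6, 13, 14].

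Wang [18] proved a minimax rate $\Theta(d/\epsilon)$ for a noisy single-index model with spiked inputs, attained by an estimator related to one preconditioned step. Our faster rates use the absence of label noise, as assumed in [7]. With many first-layer updates, some noiseless neurons can be recovered exactly from $O(d)$ samples [9]. Our optimality claims concern a single update.

Several tools are borrowed. Constructing quadrature weights by duality follows Mhaskar et al. [12]. Using matrix Chernoff bounds for polynomials at random points follows Cohen et al. [3]. Proving generalisation from lower tails alone follows Mendelson [11].

Some questions remain open. We have no lower bounds matching Theorems 3 and 4, and we do not know whether Theorem 4 needs fresh samples. Our constants depend on the frequencies, and we have not optimised this dependence. Targets with $\mu=0$ and multi-index targets are not covered.

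## Appendix A. Proof of Theorem 1

The values of $C$ and $c$ may change from line to line. By rotation invariance we take $\bar u=e_1$. Negating the labels negates the learnt predictor, so we take $\mu>0$. We write
$$\eta=\eta_1,\qquad n=m/2,\qquad\sigma=\sqrt{d/N},\qquad\tau=\sqrt{\epsilon/8}.$$
The $N\times d$ data matrix is $X$, and $v^\perp$ is the part of $v$ orthogonal to $e_1$. We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{L^q}$ for Gaussian norms, and $\|g\|_N^2=\frac1N\sum_ig(x_i)^2$. A total failure probability $C\delta$ is enough, since $\delta$ can be rescaled.

Put $w_j=w_j^{(0)}$. The network vanishes at initialisation and $\lambda_1=1/\eta$, so $w_j^{(1)}=a_j^{(0)}v_j$ with
$$v_j=\frac\eta N\sum_{i=1}^Ny_i\cos\langle w_j,x_i\rangle\,x_i .$$
The signs $a_j^{(0)}$ can be absorbed in the second layer. Write $w_j=z_je_1+r_j\vartheta_j$, where $r_j>0$ and $\vartheta_j\perp e_1$ is a unit vector. Let $\psi(z)=\mathbb E[\varphi(G)\sin(zG)]$. By Stein's lemma, the mean of $v_j$ over the data is
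$$\bar v_j=t_je_1+\beta_j\vartheta_j,\qquad(t_j,\beta_j)=\Phi(z_j,r_j),\qquad\Phi(z,r)=\eta e^{-r^2/2}\big(\psi'(z),\,-r\psi(z)\big).\tag{1}$$
The function $\psi$ is odd, it and its derivatives are bounded, and $|\psi'(z)-\mu|\le Cz^2$.

The idea is to select neurons with $|\beta_j|\le s$, which form a fraction of about $s\sqrt d$ of the network, and to interpolate between their frequencies $t_j$. This leaves an error of order $s$, and needs width about $(d\epsilon)^{-1/2}$. With about $d$ selected neurons we can also cancel the terms linear in $\beta_j\vartheta_j$. That leaves an error $s^2/\sqrt d$, and needs width about $(d/\epsilon)^{1/4}$. The two widths meet at $d=\epsilon^{-1/3}$.

For an integer $L\ge2$, let $I=[\omega_1/2,(1-L^{-2})\omega_K]$, and let $I^+$ be its $2\omega_KL^{-2}$-neighbourhood. Then $|I|\ge\omega_K/4$ and $I^+$ contains every $\omega_k$. We write $\|q\|_I$ for the supremum norm on $I$. We use four standard facts.

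- **(F1)** For a polynomial $q$ of degree at most $L$, we have $\|q\|_{I^+}\le C\|q\|_I\le CL(\mathbb E_{t\sim\mathrm{Unif}(I)}|q(t)|^2)^{1/2}$ and $\|q'\|_{I^+}\le CL^2\|q\|_I$. These are the Chebyshev, Nikolskii and Markov inequalities [2]. They extend to vector-valued $q$ by taking inner products.
- **(F2)** Let $Y_j\in\mathbb R^D$ be i.i.d. with $\mathbb EY_jY_j^\top=I_D$ and $\|Y_j\|^2\le B$. If $M\ge CB\log(2D/\delta)$, the spectrum of $\frac1M\sum_{j\le M}Y_jY_j^\top$ lies in $[1/2,2]$ with probability at least $1-\delta$ [16].
- **(F3)** A polynomial $g$ of degree $k$ satisfies $\|g\|_{L^4}\le3^{k/2}\|g\|_{L^2}$ [8].
- **(F4)** For i.i.d. $Y_i\ge0$, we have $P(\frac1N\sum_iY_i\le\frac12\mathbb EY_1)\le\exp(-N(\mathbb EY_1)^2/(8\mathbb EY_1^2))$ [10].

**Lemma 5 (Concentration)** *(i) If $N\ge d$, then $\|X\|\le3\sqrt N$ with probability at least $1-e^{-N/2}$. On this event all $\|v_j\|\le C$, and $\|\sin\langle v,\cdot\rangle-\sin\langle v',\cdot\rangle\|_N\le3\|v-v'\|$ for all $v,v'$.*

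*(ii) Let $h$ be a fixed function with $|h|\le C$, and let $t\ge1$. With probability at least $1-e^{-t}$, the vector $\frac1N\sum_ih(x_i)x_i$ is within $C\sqrt{(d+t)/N}$ of its mean, and its first coordinate is within $C\sqrt{t/N}$ of its mean.*

**Proof** The bound on $\|X\|$ is the usual Gaussian matrix bound [17]. Its consequences hold because the labels are bounded and the sine is 1-Lipschitz. For (ii), $h(x)\langle v,x\rangle$ is $C$-sub-Gaussian for each unit vector $v$. Apply Hoeffding's inequality with $v=e_1$ and on a $1/2$-net of the sphere of size $5^d$. ∎

We next extract neurons whose mean weights have a simple law. The selection is only a device of the proof.

**Lemma 6 (Selection of neurons)** *Let $0<s\le cL^{-2}d^{-1/2}$ and $n\ge C(M+\log(1/\delta))/(s\sqrt d)$. With probability at least $1-\delta$, the network contains $M$ neurons, relabelled $1,\dots,M$, that form an i.i.d. sample with the following properties. The sample is independent of the data. The pair $(t_j,\beta_j)$ is uniform on $I\times[-s,s]$. The vector $\vartheta_j$ is uniform and independent of $(z_j,r_j)$. Finally, $|z_j|\le d^{-1/2}$ and $c/L\le r_j\le C$.*

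**Proof** At initialisation, $\vartheta$ is uniform and independent of $(z,r)$. Polar coordinates show that $(z,r)$ has density
$$c_d\,e^{-(z^2+r^2)/2}(1+z^2/r^2)^{-(d-2)/2},\qquad c_d=\Big(\int_{-\pi/2}^{\pi/2}\cos^{d-2}\theta\,d\theta\Big)^{-1}\ge c\sqrt d .$$
Put $z_0=C_1Ls$. We first choose $C_1$ large, and then the constant in the bound on $s$ small. For $t\in I$ and $|z|\le z_0$, the assumption $\eta\mu\ge\omega_K$ gives
$$1+\tfrac12L^{-2}\le\frac{1-Cz_0^2}{1-L^{-2}}\le\frac{\eta\psi'(z)}t\le C .$$
So $r(t,z)=\sqrt{2\log(\eta\psi'(z)/t)}$ lies in $[c_0/L,C_0]$, where $c_0,C_0$ do not depend on $C_1$.

The point $\Phi(z,r(t,z))$ has first coordinate $t$. Its second coordinate $-t\,r(t,z)\psi(z)/\psi'(z)$ is continuous and odd in $z$, and has modulus at least $cz_0/L\ge s$ at $z_0$. Hence the image of $D=[-z_0,z_0]\times[c_0/L,C_0]$ contains $I\times[-s,s]$.

On $D$ we have $dz^2/r^2\le1$, so the density is at least $c\sqrt d$. Also $\Phi$ is $C$-Lipschitz, so it increases areas by at most a constant factor. Therefore
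$$P\big((z,r)\in D,\ \Phi(z,r)\in S\big)\ge c\sqrt d\,|S|\qquad\text{for all Borel }S\subseteq I\times[-s,s].$$
Rejection sampling based on $(z,r)$ now accepts a neuron with probability at least $cs\sqrt d$, and makes $\Phi(z,r)$ uniform given acceptance. Extend the neurons to an infinite i.i.d. sequence and take the first $M$ accepted ones. By Chernoff's bound, they are among the first $n$ with probability at least $1-\delta$. ∎

Identify $te_1+\xi$, where $\xi\perp e_1$, with $(t,\xi)$. Let $\mathcal Q_p$ be the space of polynomials $P(t,\xi)$ of degree at most $L$ in $t$ and total degree less than $p$ in $\xi$. Its dimension is at most $(L+1)d^{p-1}$.

**Lemma 7 (Quadrature)** *Let $M\ge CL^2d^{p-1}\log(Ld^{p-1}/\delta)$. With probability at least $1-\delta$, the selected neurons have the following property. For any points $v_j'$ with $\|v'_j-\bar v_j\|\le cs/(Ld^{(p-1)/2})$ and any $\omega\in I^+$, there is $b\in\mathbb R^M$ with*
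$$\|b\|\le CL/\sqrt M,\qquad\sum_jb_jP(v_j')=P(\omega e_1)\quad\text{for all }P\in\mathcal Q_p .$$

**Proof** Let $\|P\|_\circ^2=\mathbb EP(\bar v_1)^2$. Fix $\vartheta$. Use (F1) in $t$, and the equivalence of norms on polynomials of degree less than $p$ in $\beta/s$. This gives
$$\sup_{t\in I^+,\,|\beta|\le2s}P(t,\beta\vartheta)^2\le CL^2\,\mathbb E_{t_1,\beta_1}P(t_1,\beta_1\vartheta)^2 .$$
Averaging over $\vartheta$ yields $\mathbb E_\vartheta P(t,\beta\vartheta)^2\le CL^2\|P\|_\circ^2$ for all such $t,\beta$. In particular, $|P(\omega e_1)|\le CL\|P\|_\circ$.

The functions $\vartheta\mapsto P(t,\beta\vartheta)$ lie in an orthogonally invariant space of dimension at most $d^{p-1}$. The squares of an orthonormal basis of such a space sum to its dimension at every point. Hence
$$\sup_{t\in I^+,\,\|\xi\|\le2s}|P(t,\xi)|\le CLd^{(p-1)/2}\|P\|_\circ .\tag{2}$$
Applying (F2) to an orthonormal basis of $\mathcal Q_p$ gives $\frac1M\sum_jP(\bar v_j)^2\ge\frac12\|P\|_\circ^2$ for all $P$.

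By (2), Markov's polynomial inequality and $L^2\le1/s$, we have $\|\nabla P\|\le Cs^{-1}Ld^{(p-1)/2}\|P\|_\circ$ on the segment from $\bar v_j$ to $v_j'$. So $|P(v_j')-P(\bar v_j)|\le\|P\|_\circ/5$, and $\frac1M\sum_jP(v'_j)^2\ge\frac14\|P\|_\circ^2$. The linear functional $(P(v_j'))_j\mapsto P(\omega e_1)$ is therefore well defined on a subspace of $\mathbb R^M$, with norm at most $CL/\sqrt M$. Let $b$ represent it. ∎

The next lemma turns a quadrature into a second layer. The factor $1/\sqrt d$ in the proof idea comes from its use of an operator norm.

**Lemma 8 (Approximation from a quadrature)** *For $0\le j\le M$, let $u_j=t_j\hat e+\xi_j$, where $\|\hat e\|\le2$, $|t_j|\le C$, $\xi_j\perp e_1$ and $\|\xi_j\|\le\rho\le1$. Suppose that $\sum_{j\ge1}b_jP(t_j,\xi_j)=P(t_0,\xi_0)$ for all $P\in\mathcal Q_p$. Put $a_j=b_je^{(\|u_j\|^2-\|u_0\|^2)/2}$ and $\Xi=[\xi_1,\dots,\xi_M]$. Then $|a_j|\le C|b_j|$ and*
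$$\Big\|\sum_{j\ge1}a_j\sin\langle u_j,\cdot\rangle-\sin\langle u_0,\cdot\rangle\Big\|_{L^4}\le C\Big(\|b\|\,\|\Xi\|\,\rho^{p-1}+\|\xi_0\|^p+(1+\|b\|_1)e^{-L}\Big).$$

**Proof** In terms of Hermite tensors,
$$\sin\langle v,x\rangle=e^{-\|v\|^2/2}\sum_{k\text{ odd}}\frac{(-1)^{(k-1)/2}}{k!}\langle\mathrm{He}_k(x),v^{\otimes k}\rangle .\tag{3}$$
So the degree-$k$ component of the error has $L^2$ norm at most $\|D_k\|_F/\sqrt{k!}$, where $D_k=\sum_{j\ge1}b_ju_j^{\otimes k}-u_0^{\otimes k}$.

For $k\le L$, expand $(t_j\hat e+\xi_j)^{\otimes k}$ into $2^k$ terms. Those with fewer than $p$ factors $\xi_j$ cancel in $D_k$. For a term with $i\ge p$ such factors, the tensor $\sum_{j\ge1}b_jt_j^{k-i}\xi_j^{\otimes i}$ is a reshaping of $\Xi Y$, where row $j$ of $Y$ is $b_jt_j^{k-i}\xi_j^{\otimes(i-1)}$. Its norm is at most $\|\Xi\|\|Y\|_F\le C^k\|\Xi\|\|b\|\rho^{p-1}$. Thus
$$\|D_k\|_F\le C^k\big(\|b\|\|\Xi\|\rho^{p-1}+\|\xi_0\|^p\big).$$
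For $k>L$, we have $\|D_k\|_F\le C^k(1+\|b\|_1)\le(eC)^ke^{-L}(1+\|b\|_1)$. Apply (F3) and sum over $k$, using $\sum_kC^k/\sqrt{k!}<\infty$. ∎

It remains to pass from a good second layer to the trained one.

**Lemma 9 (Risk of the trained second layer)** *Fix $\gamma'\in(0,1]$ and let $\epsilon\le1$. Put $D=md$, or $D=m$ if step 2 uses fresh samples. Suppose $N\ge d$ and*
$$N\ge C(m/\tau)^{\gamma'}\big(D+\log(1/\delta)\big).$$
*Then the following holds with probability at least $1-\delta$. If some $A^*$ with $\|A^*\|\le1$ satisfies $\|f(\cdot;A^*,W^{(1)})-f^*\|_N\le\tau$ on the samples of step 2, then the algorithm reaches risk $\epsilon$.*

**Proof** Let $\mathcal F$ consist of the functions $g=f(\cdot;A,W)-f^*$ with $\|A\|_1\le2m$ and all weights bounded as in Lemma 5(i). By (3), the degree-$k$ component of $g$ has $L^2$ norm at most $\min\{\|g\|_{L^2},\,mC^k/\sqrt{k!}\}$. Bound this minimum by a weighted geometric mean and use (F3). With $\theta=\gamma'/5$, we get
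$$\|g\|_{L^4}\le Cm^\theta\|g\|_{L^2}^{1-\theta}.$$
If $\|g\|_{L^2}\ge\tau/2$, then (F4) gives $\|g\|_N^2\ge\frac12\|g\|_{L^2}^2$ except with probability $\exp(-cN(\tau/m)^{4\theta})$.

Take a net of radius $c\tau$ for $A$ in the $\ell_1$ norm, and of radius $c\tau/m$ for each weight. It has at most $(Cm/\tau)^{CD}$ points. With fresh samples, we condition on $W^{(1)}$ and discretise only $A$. On the event of Lemma 5(i), rounding to the net changes $g$ by at most $\tau/10$ in both norms. A union bound gives
$$\|g\|_{L^2}\le2\|g\|_N+\tau\tag{4}$$
for all $g\in\mathcal F$ with $W=W^{(1)}$, with probability at least $1-\delta$.

Let $\hat A$ minimise the ridge objective, in which $\lambda_2=\tau^2$. Comparison with $A^*$ gives
$$\|f(\cdot;\hat A,W^{(1)})-f^*\|_N^2+\tau^2\|\hat A\|^2\le2\tau^2 .$$
So $\|\hat A\|_1\le\sqrt{2m}$, and (4) yields $\mathcal R(\hat A,W^{(1)})\le\frac12(2\sqrt2+1)^2\tau^2<\epsilon$. The Hessian of the objective has spectrum in $[\lambda_2,m+1]$, so $A^{(T)}\to\hat A$. ∎

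**Proof of Theorem 1** Take $L=\lceil C_1\ell\rceil$ and
$$(p,s)=\begin{cases}\big(1,\ c_1L^{-2}\min\{\epsilon^{1/2},d^{-1/2}\}\big)&\text{if }d\ge\epsilon^{-1/3},\\ \big(2,\ c_1L^{-2}(d\epsilon)^{1/4}\big)&\text{if }d<\epsilon^{-1/3}.\end{cases}$$
Let $M=\lceil C_2L^2d^{p-1}\log(Ld^{p-1}/\delta)\rceil$. Here $C_1,C_2$ are large and $c_1$ is small. In both cases $s\le c_1L^{-2}d^{-1/2}$, $M\le\ell^Cd^{p-1}$ and $\log M\le C\ell$. Lemma 6 requires width $\ell^C\max\{1,(d\epsilon)^{-1/2}\}$ in the first case, and $\ell^C(d/\epsilon)^{1/4}\le\ell^C\epsilon^{-1/3}$ in the second. The hypothesis on $m$ covers both.

For each $\omega_k$, apply Lemma 7 with $v_j'=\bar v_j$. Then apply Lemma 8 with $u_j=\bar v_j$, $u_0=\omega_ke_1$, $\hat e=e_1$ and $\rho=s$. We always have $\|\Xi\|\le s\sqrt M$. In the second case, (F2) gives $\|\Xi\|\le Cs\sqrt{M/d}$. Summing with coefficients $\alpha_k$, we obtain $a\in\mathbb R^M$ with $\|a\|\le CL/\sqrt M\le1$ and $\|a\|_1\le CL$, such that $\bar g=\sum_ja_j\sin\langle\bar v_j,\cdot\rangle-f^*$ satisfies
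$$\|\bar g\|_{L^2}\le CL\big(s^pd^{-(p-1)/2}+e^{-L}\big)\le\tau/4 .$$

The function $\bar g$ is independent of the data and bounded by $CL$. By Bernstein's inequality, with probability at least $1-\delta$,
$$\|\bar g\|_N^2\le2\|\bar g\|_{L^2}^2+CL^2\ell/N\le\tau^2/4 .$$
By Lemma 5(ii), with probability at least $1-\delta$,
$$\max_{j\le M}\|v_j-\bar v_j\|\le C\sqrt{(d+\ell)/N}.\tag{5}$$
So, by Lemma 5(i), replacing $\bar v_j$ by $v_j$ changes $\bar g$ by at most $CL\sqrt{(d+\ell)/N}\le\tau/2$ in $\|\cdot\|_N$. Extending $a$ by zeros and absorbing the signs gives the vector $A^*$ of Lemma 9.

Finally, let $y=\max\{1/\epsilon,m^{1+\gamma}\}$. Then $m/\tau\le3y^2$ and $\log(1/\delta)\le m\le y^{1/(1+\gamma)}$. With $\gamma'=\gamma/(2+2\gamma)$, Lemma 9 requires only $N\ge Cdy$, which holds. ∎

## Appendix B. Proof of Theorem 2

The linear component of the network lies in the span of its weights. We show that this span stays away from $e_1$.

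Let $V=[v_1,\dots,v_n]$ contain all the distinct neurons, without selection. Its range does not depend on $\eta$, so we set $\eta=1$. Let $\Delta$ be the distance from $e_1$ to this range. By (3), $\mathbb E[xf(x;A,W^{(1)})]$ belongs to the range, while $\mathbb E[xf^*(x)]=\mu e_1$. Bessel's inequality gives
$$\mathcal R(A,W^{(1)})\ge\mu^2\Delta^2/2\qquad\text{for all }A\text{ and }\eta_1.\tag{6}$$

**Lemma 10 (Error caused by sampling)** *If $d\ge Cm$, then $\Delta\ge\min\{1,\sigma\}/40$ with probability at least $0.98$.*

**Proof** We have $V=X^\top Y/N$, where $Y_{ij}=y_i\cos\langle w_j,x_i\rangle$. Let $P_E$ project onto the orthogonal complement $E$ of $\{e_1,w_1,\dots,w_n\}$, which has dimension at least $d/2$. Given the initialisation, $P_EX^\top$ is independent of $(Y,Xe_1)$. On the range of $Y$, it acts as a standard Gaussian matrix with at least $d/2$ rows and at most $n$ columns. Its least singular value there is at least $\sqrt d/2$ with probability at least $0.99$ [17]. Also $\|Xe_1\|\le10\sqrt N$ with probability at least $0.99$. On these events, for all $b$,
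$$\|P_EVb\|\ge\frac{\sqrt d}{2N}\|Yb\|\ge\frac\sigma{20}\,|\langle e_1,Vb\rangle| .$$
Choose $b$ with $\|Vb-e_1\|=\Delta$. If $\Delta\le1/2$, then $\langle e_1,Vb\rangle\ge1/2$, and so $\Delta\ge\|P_EVb\|\ge\sigma/40$. ∎

**Lemma 11 (Error caused by initialisation)** *Let $\bar V=[\bar v_1,\dots,\bar v_n]$ and $\Gamma=C\sqrt d\,m\log m$. If $d\ge Cm$, then with probability at least $0.9$ we have $\|(\bar Vb)^\perp\|\ge\|b\|_1/\Gamma$ for all $b$.*

**Proof** Put $\theta_j=z_j/\|w_j\|$ and $U_j=e^{-\|w_j\|^2/2}$. These are independent, and $U_j$ is uniform on $(0,1)$. The sum $\sum_j(z_j^2+\theta_j^2)$ has mean $3n/d$, so it is below a small constant with probability at least $0.99$. Then $|\psi(z_j)|\ge\mu|z_j|/2$ and $r_j\ge\|w_j\|/2$. By (1),
$$|\beta_j|\ge cS_j/\sqrt d,\qquad S_j=U_j\log(1/U_j)\cdot\sqrt d\,|\theta_j| .$$
Each of the two factors $U_j\log(1/U_j)$ and $\sqrt d\,|\theta_j|$ is at most $x$ with probability at most $Cx$. By independence, for $x\le1$,
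$$P(S_j\le x)\le\int_0^1\min\{1,Cx/y\}\,dy\le Cx\log(2/x).$$
Take $x_0=c/(m\log m)$. Then all $S_j\ge x_0$ with probability at least $0.99$. Moreover,
$$\mathbb E\big[S_j^{-2}\mathbb I_{S_j\ge x_0}\big]\le1+\int_{x_0}^12x^{-3}P(S_j\le x)\,dx\le Cm\log^2m .$$
By Markov's inequality, $\sum_j\beta_j^{-2}\le\Gamma^2/4$ with probability at least $0.95$. The least singular value of $[\vartheta_1,\dots,\vartheta_n]$ is at least $1/2$ with probability at least $0.99$ [17]. Cauchy–Schwarz then gives
$$\|b\|_1\le\frac\Gamma2\|(\beta_jb_j)_j\|\le\Gamma\|(\bar Vb)^\perp\| .\qquad∎$$

**Proof of Theorem 2** By Lemma 5(ii), $\max_j\|v_j-\bar v_j\|\le C_0\sigma$ with probability at least $0.99$. Work on this event and those of Lemmas 10 and 11. By (6) and Lemma 10, it suffices to show $\Delta\ge c/\Gamma$.

If $C_0\sigma>1/(2\Gamma)$, this follows from Lemma 10. Otherwise all $\|v_j\|\le C$, and Lemma 11 gives $\|(Vb)^\perp\|\ge\|b\|_1/(2\Gamma)$ for all $b$. Choose $b$ with $\|Vb-e_1\|=\Delta$. Either $\Delta>1/2$, or $\|Vb\|\ge1/2$ and hence $\|b\|_1\ge c$. In both cases $\Delta\ge c/\Gamma$. ∎

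## Appendix C. Proof of Theorem 3

We now build the quadrature on the empirical weights $v_j$, so that it cancels their sampling error too. The resulting second layer depends on the data. We control its training error by an envelope that does not.

Take $L=\lceil C_1\ell\rceil$, then $s=\ell^{-C_2}\epsilon^{1/(2p)}$, and $M=\lceil C_3L^2d^{p-1}\log(Ld^{p-1}/\delta)\rceil$, with large constants. Since $\epsilon\le d^{-p}$, we have $s\le cL^{-2}d^{-1/2}$, $M\le\ell^Cd^{p-1}$ and $\log M\le C\ell$. The hypothesis on $m$ allows us to apply Lemma 6. By (5) and $N\ge\ell^Cd^p\epsilon^{-1/p}$,
$$\max_{j\le M}\|v_j-\bar v_j\|\le cs/(Ld^{(p-1)/2})\le s/\sqrt d .$$
Apply Lemma 7 with $v_j'=v_j$ to each $\omega_k$, and sum. This gives $a$ with $\|a\|\le1$, $\|a\|_1\le CL$ and
$$\sum_ja_jP(v_j)=\sum_k\alpha_kP(\omega_ke_1)\qquad\text{for all }P\in\mathcal Q_p .$$

Let $\exp_k$ be the Taylor polynomial of degree $k$ of the exponential. For fixed $x$, the polynomial
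$$P_x(t,\xi)=\operatorname{Im}\big[\exp_L(\mathrm it\langle e_1,x\rangle)\exp_{p-1}(\mathrm i\langle\xi,x\rangle)\big]$$
belongs to $\mathcal Q_p$. At each of the points $v=v_j$ and $v=\omega_ke_1$, it differs from $\sin\langle v,x\rangle$ by at most $\Psi=\Psi_1+\Psi_2+\Psi_1\Psi_2$, where
$$\Psi_1(x)=\frac{(C|\langle e_1,x\rangle|)^{L+1}}{(L+1)!},\qquad\Psi_2(x)=s^p\Big(\max_{j\le M}|\langle\vartheta_j,x\rangle|+\frac{\|x\|}{\sqrt d}\Big)^p .$$
Hence $|\sum_ja_j\sin\langle v_j,x\rangle-f^*(x)|\le CL\Psi(x)$ for every $x$.

Let $\nu=\lceil\ell\rceil$. Gaussian moment bounds give
$$\|\Psi_1\|_{L^{2\nu}}\le(C\sqrt{\nu/L})^{L+1}\le e^{-L},\qquad\|\Psi_2\|_{L^{2\nu}}\le(Cs\sqrt\ell)^p .$$
As $\Psi$ is independent of the data, Jensen's inequality gives $\mathbb E\|\Psi\|_N^\nu\le\|\Psi\|_{L^\nu}^\nu$. So $\|\Psi\|_N\le e\|\Psi\|_{L^\nu}$ with probability at least $1-\delta$. The training error, measured in $\|\cdot\|_N$, is then at most $CL(e^{-L}+(s\sqrt\ell)^p)\le\tau$.

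Finally, $m\ge\epsilon^{-1/(2p)}$ gives $m/\tau\le3m^{p+1}$, and $\log(1/\delta)\le m$. So Lemma 9 applies with $\gamma'=\gamma/(p+1)$. ∎

## Appendix D. Proof of Theorem 4

In Appendix C, the spread of the mean weights dominated the noise, which required $N\ge d^{p+1}$. Here we use the spread of the noise instead.

Put $\Lambda=\log N$ and $L=\lceil2\Lambda\rceil$. The hypotheses give $\sigma\le N^{-\gamma/2}$, so $\sigma$ times any fixed power of $\Lambda$ is small. *With high probability* means with probability at least $1-CN^{-2}$.

Until the last step of the proof, assume $d\ge\Lambda^{30}$. Apply Lemma 6 with
$$M=\lceil d\Lambda^{30}\rceil,\qquad s=cL^{-2}\min\{\sigma,d^{-1/2}\}.$$
This requires width $\Lambda^C\max\{d,\sqrt N\}$, which is available. By (F2), concentration on the sphere, and Chernoff's bound on a partition of $I$, the following hold with high probability. We condition on such an initialisation.

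- **(I1)** $\|[\vartheta_1,\dots,\vartheta_M]\|^2\le CM/d$.
- **(I2)** $\langle\vartheta_j,\vartheta_k\rangle^2\le C\Lambda/d$ for $j\ne k$.
- **(I3)** Every subinterval of $I$ of length $\kappa\ge L^{-5}$ contains at least $c\kappa M$ of the $t_j$.

We separate the common part of the weights from their fluctuations. Define
$$\hat u=\frac1{\mu N}\sum_iy_ix_i,\qquad h_j(x)=\cos\langle w_j,x\rangle-\frac{t_j}{\eta\mu},\qquad\zeta_j=v_j-t_j\hat u=\frac\eta N\sum_iy_ih_j(x_i)x_i .$$
Then $\mathbb E\hat u=e_1$ and $\mathbb E\zeta_j=\beta_j\vartheta_j$. By (1), $t_j/(\eta\mu)=e^{-r_j^2/2}+O(1/d)$, and so $\mathbb Eh_j=O(1/d)$. Lemma 5(ii) shows that with high probability, for all $j\le M$,
$$\|\hat u-e_1\|\le C\sigma,\qquad\|\zeta_j\|\le C\sigma,\qquad|\langle e_1,v_j\rangle-t_j|\le C\sqrt{\Lambda/N}.\tag{7}$$

**Lemma 12 (Upper bound on the fluctuations)** *With high probability, $Z=[\zeta_1,\dots,\zeta_M]$ satisfies $\|Z\|\le CL\sqrt{M/N}$.*

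**Proof** By (I1), $\|\mathbb EZ\|\le Cs\sqrt{M/d}\le C\sqrt{M/N}$, and $\|[w_1,\dots,w_M]\|^2\le CM/d$. Let $h=(h_j)_j$. For a unit vector $b$, the Gaussian Poincaré inequality gives
$$\mathbb E\langle b,h\rangle^2\le\|[w_1,\dots,w_M]\|^2+\|\mathbb Eh\|^2\le CM/d .$$
Put $Y_i=y_ix_ih(x_i)^\top\mathbb I_{\|x_i\|\le2\sqrt d}$. Then $Z=\frac\eta N\sum_iY_i$ except with probability $Ne^{-d/2}$. The truncation changes the mean by at most $C\sqrt{dM}e^{-d/4}\le\sqrt{M/N}$.

We have $\|Y_i\|\le C\sqrt{dM}$, and both $\|\mathbb EY_iY_i^\top\|$ and $\|\mathbb EY_i^\top Y_i\|$ are at most $CM$. The rectangular matrix Bernstein inequality [16, Theorem 1.6] gives
$$P\Big(\Big\|\frac1N\sum_i(Y_i-\mathbb EY_i)\Big\|\ge t\Big)\le(d+M)\exp\Big(-\frac{cNt^2}{M+t\sqrt{dM}}\Big).$$
Take $t=CL\sqrt{M/N}$. ∎

The main step is a lower bound that holds in every direction orthogonal to $e_1$, even when that direction varies polynomially with the frequency.

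**Lemma 13 (Lower bound on the fluctuations)** *With high probability, all polynomials $q_0:\mathbb R\to\mathbb R$ and $q:\mathbb R\to\mathbb R^d$ of degree at most $L$ with $\|q_0\|_I\le1$, $\|q\|_I\le2$ and $\|q^\perp\|_I=1$ satisfy*
$$\frac1M\sum_j\big(q_0(t_j)+\langle q(t_j),\zeta_j\rangle\big)^2\ge\frac c{L^{10}N}.$$

**Proof** *A small-ball bound.* Let $R=\lceil d\Lambda^3\rceil$. Write $\Delta_R(B)$ for the Frobenius distance from a matrix $B$ to the matrices of rank at most $R$. If $\chi$ is a vector of independent uniform signs, then for every $B\ne0$ and every $v$,
$$P\big(\|B\chi+v\|<\tfrac12\|B\|_F\big)\le2\exp(-c\|B\|_F^2/\|B\|^2)$$
by [15, Corollary 2.4]. Multiply $B$ on the left by a contraction that lowers its $R$ largest singular values to the next one. The new matrix $B'$ has $\|B'\|_F\ge\Delta_R(B)$ and $\|B'\|_F^2\ge R\|B'\|^2$. Therefore
$$P\big(\|B\chi+v\|<\tfrac12\Delta_R(B)\big)\le2e^{-cR}.\tag{8}$$

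*An event for the data.* Let $H_{ji}=\cos(r_j\langle\vartheta_j,x_i\rangle)-e^{-r_j^2/2}$. For $j\ne k$, (I2) gives
$$0\le\mathbb EH_{ji}H_{ki}=e^{-(r_j^2+r_k^2)/2}\big(\cosh(r_jr_k\langle\vartheta_j,\vartheta_k\rangle)-1\big)\le C\Lambda/d .$$
Let $\mathcal E$ be the event on which $\|[x_1^\perp,\dots,x_N^\perp]\|\le3\sqrt N$, all first coordinates satisfy $|x_{i1}|\le C\sqrt\Lambda$, and
$$|(HH^\top)_{jk}|\le C\Lambda(\sqrt N+N/d)\qquad\text{for all }j\ne k .$$
By Lemma 5(i), Gaussian tails and Hoeffding's inequality, $\mathcal E$ has high probability. It is invariant under changing the sign of any $x_i^\perp$.

*One pair of polynomials.* Fix $(q_0,q)$, and let $F\in\mathbb R^M$ have entries $q_0(t_j)+\langle q(t_j),\zeta_j\rangle$. Replace each $x_i^\perp$ by $\chi_ix_i^\perp$. This preserves the law of the data, and turns $F$ into $\frac\eta NB\chi+v$. Here $v$ does not depend on $\chi$, and
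$$\begin{aligned}B_{ji}={}&y_i\langle q^\perp(t_j),x_i\rangle\Big(\cos(z_jx_{i1})\cos(r_j\langle\vartheta_j,x_i\rangle)-\frac{t_j}{\eta\mu}\Big)\\&-y_i\langle q(t_j),e_1\rangle\,x_{i1}\sin(z_jx_{i1})\sin(r_j\langle\vartheta_j,x_i\rangle).\end{aligned}$$

We bound $\Delta_R(B)$ from below through a submatrix. Choose $t^\circ\in I$ such that $q^\circ=q^\perp(t^\circ)$ is a unit vector, and put
$$J=\{j:|t_j-t^\circ|\le L^{-5}\},\qquad S=\{i:|\langle q^\circ,x_i\rangle|\le\Lambda\}.$$
By (I3), $|J|\ge cL^{-5}M$. By (F1), $\|q^\perp(t_j)-q^\circ\|\le CL^{-3}$ for $j\in J$. Let $B^\circ$ be the $J\times S$ matrix with entries $y_i\langle q^\circ,x_i\rangle H_{ji}$. On $\mathcal E$, the bound $|z_j|\le d^{-1/2}$ gives
$$\|B_{J,S}-B^\circ\|_F\le C(L^{-3}+\Lambda/\sqrt d)\sqrt{|J|N}\le CL^{-3}\sqrt{|J|N}.\tag{9}$$

Put $H_r=\cos(rG)-e^{-r^2/2}$. Since $H_r/r^2\to(1-G^2)/2$ as $r\to0$, continuity shows that $\mathbb EH_r^2$ and $\mathbb EG^2H_r^2$ are at least $cr^4$ for $0<r\le C$. With $\varrho=\langle q^\circ,\vartheta_j\rangle$, it follows that
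$$\mathbb E\big[y_i^2\langle q^\circ,x_i\rangle^2H_{ji}^2\big]=\mathbb E[y_i^2]\,\big(\varrho^2\,\mathbb EG^2H_{r_j}^2+(1-\varrho^2)\,\mathbb EH_{r_j}^2\big)\ge cL^{-4}.$$
Restricting to $i\in S$ changes this mean by at most $Ce^{-\Lambda^2/4}$, and bounds the variable by $C\Lambda^2$. Hoeffding's inequality for each row now gives
$$\|B^\circ\|_F^2\ge cL^{-4}|J|N\tag{10}$$
except with probability $M\exp(-cN/\Lambda^{12})\le e^{-R}$.

Let $H_J$ consist of the rows of $H$ in $J$. Then $B^\circ B^{\circ\top}\preceq C\Lambda^2H_JH_J^\top$. On $\mathcal E$, the sum of the $R$ largest squared singular values of $B^\circ$ is therefore at most
$$C\Lambda^2\sqrt R\,\|H_JH_J^\top\|_F\le C\Lambda^3\sqrt R\,|J|N\big(|J|^{-1/2}+N^{-1/2}+d^{-1}\big)\le C\Lambda^{-8}|J|N .$$
Together with (9) and (10), this yields
$$\Delta_R(B)\ge\Delta_R(B_{J,S})\ge(cL^{-2}-CL^{-3})\sqrt{|J|N}\ge cL^{-5}\sqrt{MN}.$$
By (8), the probability that $\mathcal E$ holds and $\|F\|<cL^{-5}\sqrt{M/N}$ is at most $3e^{-cR}$.

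*All pairs.* The admissible pairs form a bounded set in dimension $(L+1)(d+1)$. This set has a $1/N$-net, for the norm $\|q_0\|_I+\|q\|_I$, of size at most $\exp(Cd\Lambda^2)$. Since $R\ge d\Lambda^3$, a union bound covers the net. By (7), rounding to the net changes $F$ by at most $C\sqrt M/N$, which is negligible compared with $L^{-5}\sqrt{M/N}$. ∎

**Proof of Theorem 4** We show that, with high probability, there is $a$ with
$$\|a\|\le1,\qquad\Big\|\sum_ja_j\sin\langle v_j,\cdot\rangle-f^*\Big\|_{L^4}\le\Lambda^C\sigma^2 .\tag{11}$$

*Coordinates along the learnt direction.* Let $\hat e=\hat u/\langle e_1,\hat u\rangle$ and $\Pi=I_d-\hat ee_1^\top$. Then $\Pi\hat u=0$, and $\Pi$ maps into $e_1^\perp$. By (7), $\|\hat e-e_1\|\le C\sigma$ and $\|\Pi\|\le2$. For $\omega\in\{\omega_1,\dots,\omega_K\}$, write
$$v_j=t_j'\hat e+\xi_j,\qquad\omega e_1=\omega\hat e+\xi_0,$$
where $t_j'=\langle e_1,v_j\rangle$, $\xi_j=\Pi\zeta_j$ and $\xi_0=\omega(e_1-\hat e)$. All these $\xi_j$ are orthogonal to $e_1$ and have norm at most $C\sigma$. By Lemma 12, $\Xi=\Pi Z$ satisfies $\|\Xi\|\le CL\sqrt{M/N}$.

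*The quadrature.* Write $P\in\mathcal Q_2$ as $P(t,\xi)=q_0(t)+\langle q(t),\xi\rangle$ with $q(t)\perp e_1$. Define
$$|P|_M^2=\frac1M\sum_jP(t_j,\xi_j)^2,\qquad\|P\|_*=\|q_0\|_I+\|q\|_I/\sqrt N .$$
Expand $q$ in the $L+1$ Chebyshev polynomials of $I$. Each coefficient has norm at most $2\|q\|_I$. By the bound on $\|\Xi\|$, the root mean square of the numbers $\langle q(t_j),\xi_j\rangle$ is at most $CL^2\|q\|_I/\sqrt N$.

By (F1), $|q_0|\ge\|q_0\|_I/2$ on a subinterval of $I$ of length $cL^{-2}$. By (I3), the root mean square of the $q_0(t_j)$ is then at least $c\|q_0\|_I/L$. Hence
$$\|q_0\|_I\le CL|P|_M+CL^3\|q\|_I/\sqrt N .$$
If $\|q\|_I\le\|q_0\|_I$, the last term can be absorbed in the left side. Otherwise, Lemma 13 applied to $(q_0,\Pi^\top q)/\|q\|_I$ gives $\|q\|_I/\sqrt N\le CL^5|P|_M$, because $(\Pi^\top q)^\perp=q$. In both cases,
$$\|P\|_*\le CL^8|P|_M .\tag{12}$$

By (7) and (F1), replacing $t_j$ by $t_j'$ changes $P(t_j,\xi_j)$ by at most
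$$CL^2\sqrt{\Lambda/N}\,\big(\|q_0\|_I+\sigma\|q\|_I\big)\le CL^3\sigma\|P\|_* .$$
So (12) also holds at the points $(t_j',\xi_j)$, with a larger constant. Moreover,
$$|P(\omega,\xi_0)|\le C(\|q_0\|_I+\sigma\|q\|_I)\le C\sqrt d\,\|P\|_* .$$
The duality argument of Lemma 7 now gives $b$ with $\sum_jb_jP(t_j',\xi_j)=P(\omega,\xi_0)$ on $\mathcal Q_2$ and
$$\|b\|\le CL^8\sqrt{d/M}\le C\Lambda^{-7}.$$
By Lemma 8 with $p=2$, the $L^4$ error in approximating $\sin\langle\omega e_1,\cdot\rangle$ is at most
$$C\Big(L^8\sqrt{d/M}\cdot L\sqrt{M/N}\cdot\sigma+\sigma^2+\sqrt MN^{-2}\Big)\le CL^9\sigma^2 .$$
Summing over the frequencies proves (11) for $d\ge\Lambda^{30}$.

*Small dimension.* If $d<\Lambda^{30}$, use Lemmas 6 and 7 with $p=2$, $\delta=N^{-2}$, $M=\lceil d\Lambda^4\rceil$ and $s=\Lambda^{32}/\sqrt N$. The required width is at most $\Lambda^C\sqrt N$. Lemma 5(ii) gives $\|v_j-\bar v_j\|\le C\Lambda^{15}/\sqrt N\le cs/(L\sqrt d)$, so we may take $v_j'=v_j$. Apply Lemma 8 with $\hat e=e_1$, $\rho=2s$ and $\|\Xi\|\le2s\sqrt M$. The error is at most $CL(s^2+N^{-2})\le\Lambda^C\sigma^2$, and $\|a\|\le CL/\sqrt M\le1$. This is (11).

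*Training.* Let $g$ be the error function in (11). It is independent of the fresh samples. By Chebyshev's inequality, $\|g\|_N^2\le3\|g\|_{L^4}^2$ on those samples, except with probability $1/(4N)$. Take $\epsilon=\Lambda^C\sigma^4$ with $C$ large enough that $\|g\|_N\le\tau$. Since $m\le N^{1-\gamma}$ and $m/\tau\le N^2$, Lemma 9 applies with $D=m$, $\gamma'=\gamma/3$ and $\delta=N^{-2}$. The total failure probability is at most $1/(4N)+CN^{-2}\le1/N$. ∎
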